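\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
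\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Well-Posedness of Optimal Investment and Consumption under Integrated Variance Clocks, and the Critical Impatience Rate in Volterra Heston Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider infinite-horizon investment and consumption with power utility in markets driven by a continuous, possibly singular, variance clock. The correlation is constant, and the coefficients are determined by one martingale with the predictable representation property. For every relative risk aversion $R\neq1$, we show that the value is finite if and only if the associated infinite-horizon BSDE has a positive solution, and that this solution always gives the value process and optimal controls. No boundedness or martingale condition is needed. For Volterra Heston models with locally integrable kernels, under the usual monotonicity conditions, we find in closed form the impatience rate that separates finite from infinite value. We decide the critical case for all gamma kernels. In the rough and hyper-rough regimes, the answer there depends on the initial variance. Whenever the value in a Volterra Heston model is finite, the optimal portfolio lies between the myopic portfolio and an explicit long-run portfolio.
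\end{abstract}

\section{Introduction}

Abi Jaber, Gutekunst, Herdegen and Hobson \cite{AGHH} recently formulated Merton's infinite-horizon problem for a stock with dynamics
\begin{equation}\label{stock}
\frac{dS_t}{S_t}=r_t\,dt+\Lambda_t\,dU_t+\rho\,dM_t+\sqrt{1-\rho^2}\,dM^\perp_t .
\end{equation}
Here $M$ and $M^\perp$ are orthogonal continuous local martingales with common quadratic variation $U$, the \emph{integrated variance clock} (IVC). The clock may be non-Markovian and singular, so the framework contains rough and hyper-rough volatility models. The role of the Hamilton--Jacobi--Bellman equation is played by the \emph{IVC-BSDE}
\begin{equation}\label{introbsde}
F_t=\E^{\Q}\Big[\int_t^\infty e^{-p(H_s-H_t)}\,pF_s^{1-1/p}\dd s\,\Big|\,\mathcal F_t\Big],\qquad p=(1-\rho^2)R+\rho^2,
\end{equation}
where $R$ is the relative risk aversion, $H$ the cumulative myopic consumption and $\Q$ the minimal distortion measure.

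The main existence theorem of \cite{AGHH} assumes that $R>1$ and $H_s-H_t\ge C(s-t)$ for some $C>0$. Their verification theorem assumes that a stochastic exponential built from the unknown solution is a true martingale. They check this for bounded myopic consumption rates, and for the Volterra Heston model with $R>1$ and positive interest and impatience rates. Two questions remain. Is the martingale condition needed? And for which models is the value finite?

\subsection*{Our contributions}

Our first result (Theorem~\ref{thm:ver}) answers the first question and reduces the second to \eqref{introbsde}. For every $R\in(0,\infty)\setminus\{1\}$, the value is finite \emph{if and only if} the IVC-BSDE has a positive solution. That solution is unique and yields the value process and the optimal controls. We keep the structural hypotheses of \cite{AGHH}: constant correlation, coefficients adapted to $M$, and predictable representation. We drop the restriction $R>1$, the growth conditions on $H$, both side conditions of their verification theorem, and the assumption that $\Q$ exists. Example~\ref{ex:strict} is a well-posed model in which their martingale condition is false.

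Our second result (Theorem~\ref{thm:heston}) answers the second question for the Volterra Heston model, with the kernels of \cite{AGHH} and any $R\ne1$. If an explicit discriminant is negative, the value is always infinite. Otherwise there is an explicit rate $\delta_*$ such that the value is finite for impatience rates $\delta>\delta_*$ and infinite for $\delta<\delta_*$. We decide the case $\delta=\delta_*$ for two classes of kernels, which together contain all gamma kernels. For the fractional kernel, $\delta_*$ does not depend on the Hurst index $h$, but the behaviour at $\delta_*$ does. If $h\in(-\frac12,\frac12)$, the critical problem is well-posed exactly when the initial variance lies above ($R>1$) or below ($R<1$) an explicit level. If $h=\frac12$, the initial variance plays no role.

Our third result (Theorem~\ref{thm:port}) concerns the optimal portfolio in the same model. The sign of the hedging demand is found in \cite[Thm.~5.3]{AGHH} for $R>1$ and $r,\delta>0$. We prove a two-sided bound throughout the well-posed region: the optimal portfolio stays between the myopic and the long-run portfolio. The proof rests on a correlation inequality for the clock and applies directly to singular kernels.

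\subsection*{Related literature}

For diffusion factors, Guasoni and Wang \cite{GW} prove verification by a duality bound, which is also used in \cite{AGHH} and in Section~\ref{sec:ver} below. Gutekunst, Herdegen and Hobson \cite{GHH} characterise well-posedness for finite-state factors and give a verification argument for the classical Heston model. Bayraktar and Lawless \cite{BL} and Tai \cite{Tai} treat Epstein--Zin preferences with a scalar diffusion factor. In general semimartingale markets, Mostovyi \cite{Mos} obtains optimisers abstractly when the primal and dual values are finite. Over a finite horizon, Nutz \cite{Nutz} identifies the opportunity process as the minimal solution of a Bellman equation. Theorem~\ref{thm:ver} contains an infinite-horizon analogue of this minimality.

After discounting, \eqref{introbsde} takes the form of the Epstein--Zin utility equation with parameter $\vartheta=p$. Herdegen, Hobson and Jerome study that equation by monotone approximation for $\vartheta<1$ \cite{HHJ2} and through proper solutions for $\vartheta>1$ \cite{HHJ3}. Section~\ref{sec:bsde} is close in spirit to their work and is preparatory. We give full proofs because the later sections need a particular approximation scheme.

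The affine transform formula that we use is due to Abi Jaber, Larsson and Pulido \cite{ALP} and, for $L^1$ kernels, to Abi Jaber \cite{AJ}. The idea of expressing it through the past path, using the resolvent of the first kind, comes from \cite{ALP}. Forde, Gerhold and Smith \cite{FGS} find leading-order large-time asymptotics for the rough Heston model; our critical case depends on the next order. Long-run portfolios and the associated changes of measure are studied for diffusions by Guasoni and Robertson \cite{GR}. The notion of association is from \cite{EPW}, and its validity for infinitely divisible random measures is classical, see e.g.\ \cite{Evans}.

\subsection*{Outline}

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:bsde} treats the BSDE. Section~\ref{sec:ver} proves the equivalence and verification theorem. Section~\ref{sec:heston} deals with Volterra Heston models, using auxiliary results from Appendix~\ref{app}.

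\section{Integrated Variance Clock Models}\label{sec:setting}

As in \cite[Sec.~2]{AGHH}, the filtration $\FF$ on $(\Omega,\mathcal F,\PP)$ is right-continuous, naturally augmented and has the extension property \cite{NN}. Thus every positive martingale with mean one defines a locally equivalent probability measure. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$.

Let $M,M^\perp$ be continuous local martingales, null at zero, with $\langle M\rangle=\langle M^\perp\rangle=U$ and $\langle M,M^\perp\rangle=0$. Let $r,\delta,\Lambda$ be progressively measurable with $\int_0^t(|r_s|+|\delta_s|)\dd s+\int_0^t\Lambda_s^2\dd U_s<\infty$ for all $t$. Fix $\rho\in[-1,1]$ and $R\in(0,\infty)\setminus\{1\}$, and put $\bar\rho=\sqrt{1-\rho^2}$ and $N=\rho M+\bar\rho M^\perp$.

A pair $(\Pi,\Xi)$ of progressively measurable processes is \emph{admissible} if $\Xi\ge0$ and $\int_0^t\Xi_s\dd s+\int_0^t\Pi_s^2\dd U_s<\infty$ for all $t$. In the market \eqref{stock}, it generates the wealth $X$ and consumption $C$ given by
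\[
\frac{dX_t}{X_t}=(r_t-\Xi_t)\,dt+\Pi_t(\Lambda_t\,dU_t+dN_t),\qquad X_0>0,\qquad C=\Xi X .
\]
With $B_t=\exp(-\int_0^t\delta_s\dd s)$, the problem is to determine
\begin{equation}\label{problem}
V=\sup_{(\Pi,\Xi)}\E\Big[\int_0^\infty B_s\frac{C_s^{1-R}}{1-R}\dd s\Big].
\end{equation}
It is \emph{well-posed} if $|V|<\infty$ and \emph{ill-posed} otherwise. The value process $V_t$ is the essential supremum of $B_t^{-1}\E_t[\int_t^\infty B_sC_s^{1-R}/(1-R)\dd s]$ over admissible continuations from the wealth $X_t$. Set
\begin{gather*}
p=(1-\rho^2)R+\rho^2,\qquad q=1-\frac1p,\qquad \bar p=p\vee1,\qquad \lambda=\frac{1-R}{R}\rho\Lambda,\qquad D=\cE(\lambda\cdot M),\\
\tilde M=M-\int_0^\cdot\lambda_s\dd U_s,\qquad H_t=\int_0^t\frac{\delta_s+(R-1)r_s}{R}\dd s+\frac{R-1}{2R^2}\int_0^t\Lambda_s^2\dd U_s .
\end{gather*}
Note that $p\ge1$ if $R>1$, and $p\le1$ if $R<1$. Let $\GG=(\mathcal G_t)_{t\ge0}$ be the right-continuous, naturally augmented filtration of $M$. The following assumption is in force throughout.

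\begin{assumption}\label{ass}
The processes $H$ and $\Lambda$ are $\GG$-progressively measurable, and every $\GG$-local martingale is a constant plus a stochastic integral with respect to $M$.
\end{assumption}

In particular, $\mathcal G_0$ is trivial and $\GG$-martingales are continuous $\FF$-martingales. Hence $\E_t[\xi]=\E[\xi|\mathcal G_t]$ for $\mathcal G_\infty$-measurable $\xi\ge0$.

\begin{remark}
In \cite[Assumptions 2.4--2.6]{AGHH}, $D$ must also be a true martingale. It is then the density process of $\Q$, and their representation property for $\tilde M$ under $\Q$ is equivalent to ours for $M$ under $\PP$. Trivial initial information is implicit there, since the number $V$ is identified with a function of $F_0$.
\end{remark}

\section{BSDE Theory for the IVC Framework}\label{sec:bsde}

\subsection{Preliminaries}

Since $\Q$ need not exist, we write \eqref{introbsde} under $\PP$:
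\begin{equation}\label{bsde}
F_t=\E_t\Big[\int_t^\infty\frac{D_s}{D_t}e^{-p(H_s-H_t)}\,pF_s^q\dd s\Big].
\end{equation}
Its differential form, which carries no condition at infinity, is
\begin{equation}\label{diff}
dF_t=-pF_t^q\,dt+pF_t\,dH_t+Z^F_t\,d\tilde M_t .
\end{equation}
With $w=D^{1/p}e^{-H}$ and $Y=w^pF$, equation \eqref{bsde} becomes
\begin{equation}\label{Y}
Y_t=\E_t\Big[\int_t^\infty p\,w_sY_s^q\dd s\Big].
\end{equation}
In this section $w$ is an arbitrary \emph{weight}, meaning a positive continuous $\GG$-adapted process.

\begin{definition}
A \emph{solution} of \eqref{Y}, or of \eqref{bsde}, is a $(0,\infty)$-valued c\`adl\`ag $\FF$-adapted process with integrable initial value that satisfies the equation for all $t$. Given a process $\alpha\ge0$, a $(0,\infty)$-valued c\`adl\`ag adapted process $Y$ is a \emph{local solution} (\emph{local supersolution}) \emph{for $\alpha$} if $Y+\int_0^\cdot p\alpha_sY_s^q\dd s$ is a local martingale (local supermartingale).
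\end{definition}

By Bayes' rule, \eqref{Y} is compatible with changes of measure. If $\PP'$ has the positive $\GG$-adapted density process $D'$, then $Y$ solves \eqref{Y} if and only if $Y/D'$ solves it under $\PP'$ with the weight $(D')^{-1/p}w$.

For $n\in\mathbb N$ and $\varepsilon\in(0,1]$, put $w^n=(w\wedge n)\one_{[0,n]}$ and consider the truncated equation
\begin{equation}\label{trunc}
Y^{n,\varepsilon}_t=\varepsilon+\E_t\Big[\int_t^\infty p\,w^n_s(Y^{n,\varepsilon}_s)^q\dd s\Big].
\end{equation}
To solve it, let $\omega=pn|q|\varepsilon^{-1/p}$. The function $(\alpha,y)\mapsto\omega y+p\alpha y^q$ on $[0,n]\times[\varepsilon,\infty)$ is non-decreasing in both variables and $2\omega$-Lipschitz in $y$. Start from $Y^{(0)}=\varepsilon$ and define, for $t\le n$,
\begin{equation}\label{picard}
Y^{(j+1)}_t=\E_t\Big[\varepsilon e^{-\omega(n-t)}+\int_t^ne^{-\omega(s-t)}\big(\omega Y^{(j)}_s+p\,w^n_s(Y^{(j)}_s)^q\big)\dd s\Big].
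\end{equation}
The iterates are bounded, continuous, $\GG$-adapted and at least $\varepsilon$. Their successive differences are uniformly $O((2\omega n)^j/j!)$. The limit, extended by $\varepsilon$ after time $n$, solves \eqref{trunc}. We denote it by $Y^{n,\varepsilon}$.

\subsection{Existence and Uniqueness}

Write $\|\xi\|_{p,t}=\E_t[\xi^p]^{1/p}$. For $p\ge1$ set
\[
\underline J_t(w)=\Big\|\int_t^\infty w_s\dd s\Big\|_{p,t},\qquad \overline J_t(w)=\int_t^\infty\|w_s\|_{p,t}\dd s,
\]
and for $p<1$ interchange the two definitions.

\begin{theorem}\label{thm:bsde}
Let $w$ be a weight.
\begin{enumerate}[(i)]
\item A solution of \eqref{Y} lies below every local supersolution for $w$. In particular, there is at most one solution.
\item The following are equivalent: (a) a solution exists; (b) a local supersolution for $w$ exists; (c) $\sup_nY_0^{n,1}<\infty$. The solution is then continuous and $\GG$-adapted, and $Y_t=\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}Y_t^{n,\varepsilon}$ a.s.
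\item A solution exists if $\overline J_0(w)<\infty$. Any solution satisfies $\underline J_t(w)\le Y_t^{1/p}\le\overline J_t(w)$.
\end{enumerate}
\end{theorem}

The proof follows two lemmas. Let $\Psi(y,y')=\big((y^{1/\bar p}-y'^{1/\bar p})^+\big)^{\bar p}$, so that $0\le\Psi(y,y')\le y$.

\begin{lemma}\label{lem:comp}
Let $0\le\alpha\le\alpha'$. If $Y$ is a local solution for $\alpha$ and $Y'$ is a local supersolution for $\alpha'$, then $\Psi(Y,Y')$ is a local submartingale.
\end{lemma}

\begin{proof}
For $p\le1$ we have $\Psi=(y-y')^+$, and we set $\Psi_1=-\Psi_2=\one_{\{y>y'\}}$. For $p>1$, the function $\Psi$ is convex, because its epigraph is $\{(y,y',u):u\ge0,\ y\le(y'^{1/p}+u^{1/p})^p\}$. It is also $C^1$ on $(0,\infty)^2$, with partial derivatives
\begin{equation}\label{partials}
\Psi_1=d\,y^{-q},\qquad\Psi_2=-d\,y'^{-q},\qquad d=\big((y^{1/p}-y'^{1/p})^+\big)^{p-1}.
\end{equation}
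Positive local supermartingales have positive left limits. The process
\[
\Psi(Y,Y')-\Psi_1(Y_-,Y'_-)\cdot Y-\Psi_2(Y_-,Y'_-)\cdot Y'
\]
is non-decreasing. This is the Meyer--Tanaka formula for $p\le1$, and it follows from the tangent inequality along Riemann sums for $p>1$. In both cases $\Psi_2\le0$ and $\Psi_1\alpha y^q+\Psi_2\alpha'y'^q\le0$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:trunc}
The process $Y^{n,\varepsilon}$ is non-decreasing in $n$ and in $\varepsilon$. Moreover,
\[
\underline J_t(w^n)^p\le Y_t^{n,\varepsilon}\le\big(\varepsilon^{1/\bar p}+\overline J_t(w^n)^{p/\bar p}\big)^{\bar p}.
\]
\end{lemma}

\begin{proof}
For $n\le m$ and $\varepsilon\le\varepsilon'$, the bounded submartingale $\Psi(Y^{n,\varepsilon},Y^{m,\varepsilon'})$ vanishes from time $m$ onwards, hence everywhere.

Write $Y=Y^{n,\varepsilon}$. For $u\ge0$, the map $y\mapsto(y^{1/p}+u)^p$ is concave if $p\ge1$ and convex if $p\le1$. In It\^o's formula for $(Y_s^{1/p}+\int_t^sw^n_v\dd v)^p$, $s\ge t$, the first-order drift terms cancel. Therefore $Y_t\ge\E_t[(\varepsilon^{1/p}+\int_t^\infty w^n_s\dd s)^p]$ if $p\ge1$, and the reverse holds if $p\le1$.

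Next let $y(s)=\E_t[Y_s]$, so that $-y'(s)=p\,\E_t[w^n_sY_s^q]$ for a.e.\ $s\ge t$. For $p\ge1$, H\"older's inequality gives $-(y^{1/p})'(s)\le\|w^n_s\|_{p,t}$. For $p\le1$, the reverse H\"older inequality gives the opposite bound. Integrating, and using that $u\mapsto u^p$ is subadditive for $p\le1$, we obtain all the stated inequalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bsde}]
(i) A solution $Y$ is of class (D), and $\E[Y_T]\to0$ as $T\to\infty$. If $Y'$ is a local supersolution, then $\Psi(Y,Y')\le Y$ is a true submartingale. Hence $\E[\Psi(Y_t,Y'_t)]\le\E[Y_T]\to0$.

(ii) Clearly (a) implies (b). If $Y'$ is a local supersolution, the bounded submartingale $\Psi(Y^{n,1},Y')$ is at most $1$ at time $n$. So $(Y_0^{n,1})^{1/\bar p}\le1+(Y'_0)^{1/\bar p}$, which gives (c).

Assume (c), and let $Y^\varepsilon=\sup_nY^{n,\varepsilon}$. Then $\E[Y^\varepsilon_t]\le Y_0^\varepsilon<\infty$. We claim that the a.e.\ convergence
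\[
g^n:=p\,w^n(Y^{n,\varepsilon})^q\longrightarrow g:=p\,w(Y^\varepsilon)^q
\]
also holds in $L^1(dt\otimes\PP)$. For $p\ge1$ this is monotone convergence.

Let $p<1$ and $\sigma_j=\inf\{t:t+\int_0^tw_s\dd s\ge j\}$. On $[0,\sigma_j]$ we have the integrable bound $g^n\le pw\varepsilon^q$. It therefore suffices to show that
\begin{equation}\label{tail}
\lim_{j\to\infty}\limsup_{m\to\infty}\E\int_{\sigma_j}^\infty g^m_s\dd s=\lim_{j\to\infty}\limsup_{m\to\infty}\big(\E[Y^{m,\varepsilon}_{\sigma_j}]-\varepsilon\big)=0 .
\end{equation}
On $\{y>y'>0\}$, the function $\tilde\Psi(y,y')=(y^{1/p}-y'^{1/p})^p$ is smooth and concave. It dominates $y-y'$, and its partial derivatives are given by \eqref{partials}. For $u>1$ and $m\ge n$, the process $uY^{m,\varepsilon}$ exceeds $Y^{n,\varepsilon}$ and is a local solution for $u^{1/p}w^m\ge w^n$. By It\^o's formula, $\tilde\Psi(uY^{m,\varepsilon},Y^{n,\varepsilon})$ is a bounded supermartingale. Letting $u\downarrow1$ gives
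\[
\E[Y^{m,\varepsilon}_{\sigma_j}]\le\E[Y^{n,\varepsilon}_{\sigma_j}]+\big((Y_0^\varepsilon)^{1/p}-(Y_0^{n,\varepsilon})^{1/p}\big)^p .
\]
Sending $m$, $j$ and $n$ to infinity, in this order, proves \eqref{tail} and the claim.

Thus $Y^\varepsilon_t=\varepsilon+\E_t[\int_t^\infty p\,w_s(Y^\varepsilon_s)^q\dd s]$. As $\varepsilon\downarrow0$, $Y^\varepsilon$ decreases to a process $Y$ satisfying \eqref{Y}, by dominated convergence if $p\ge1$ and monotone convergence if $p<1$. The right-hand side of \eqref{Y} provides a continuous $\GG$-adapted version. By Lemma~\ref{lem:trunc}, $Y_t\ge\underline J_t(w)^p>0$ a.s.\ for each $t$. Since $Y$ is a supermartingale, it never vanishes. This proves (a).

(iii) This follows from (ii) and Lemma~\ref{lem:trunc}.
\end{proof}

\section{Verification Theorem}\label{sec:ver}

\begin{theorem}\label{thm:ver}
Let $R\in(0,\infty)\setminus\{1\}$ and $\rho\in[-1,1]$, and let Assumption~\ref{ass} hold. The following are equivalent:
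\begin{enumerate}[(a)]
\item Problem \eqref{problem} is well-posed.
\item The IVC-BSDE \eqref{bsde} has a solution.
\item Equation \eqref{diff} is satisfied by some pair $(F,Z^F)$ with $F>0$.
\end{enumerate}
In this case the solution $F$ of \eqref{bsde} is unique and $\GG$-adapted, and it is the smallest positive process satisfying \eqref{diff}. The value process and optimal controls are
\begin{equation}\label{controls}
V_t=\frac{X_t^{1-R}}{1-R}F_t^{R/p},\qquad\hat\Xi_t=F_t^{-1/p},\qquad\hat\Pi_t=\frac{\Lambda_t}{R}+\frac\rho p\frac{Z^F_t}{F_t}.
\end{equation}
\end{theorem}

\begin{remark}
Suppose that $H_s-H_t\ge\eta(s-t)$ for some $\eta>0$ and all $s\ge t$. Then $\eta^{-p}De^{-pH}$ is a local supersolution. Hence \eqref{controls} holds, with $F\le\eta^{-p}$, in every strongly myopically well-posed model and for every $R\neq1$. More generally, Theorem~\ref{thm:bsde}(iii) with $w=D^{1/p}e^{-H}$ gives one necessary and one sufficient moment condition for well-posedness. They coincide when $|\rho|=1$.
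\end{remark}

\begin{example}\label{ex:strict}
Let $U_t=t$ and $r=\Lambda=0$. Let $\beta$ be the three-dimensional Bessel process with $d\beta_t=dt/\beta_t+dM_t$ and $\beta_0=1$. Put
\[
T_t=\int_0^t\beta_s^{-2}\dd s,\qquad F=\beta^{-1}e^{-(p+1)T},\qquad\delta=R\Big(F^{-1/p}-\frac{p+1}{p}\beta^{-2}\Big).
\]
Then $Y=e^{-pH}F=\beta^{-1}\exp(-p\int_0^\cdot F_s^{-1/p}\dd s)$ is a local solution. Let $\tau_j=j\wedge\inf\{t:\beta_t\le1/j\}$. The density $1/\beta_{\tau_j}$ turns $\beta$ into a Brownian motion up to $\tau_j$. Before hitting zero, this Brownian motion equals $\exp(\hat W_u-u/2)$ in the time scale $u=T_t$, for another Brownian motion $\hat W$. The integral of $F^{-1/p}$ up to the hitting time is therefore
\[
\int_0^\infty\exp\big((2+1/p)\hat W_u+u/(2p)\big)\dd u=\infty .
\]
Hence $\E[Y_{\tau_j}]\to0$, so $F$ solves \eqref{bsde} and \eqref{controls} holds. However, $\cE((Z^F/F)\cdot M)=1/\beta$ is a strict local martingale. By \eqref{orth} below, the martingale hypothesis of \cite[Thm.~4.1]{AGHH} fails.
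\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:ver}]
Let $w=D^{1/p}e^{-H}$. By It\^o's formula, \eqref{diff} makes $w^pF$ a local solution for $w$. Conversely, by Assumption~\ref{ass}, every $\GG$-adapted local solution arises in this way. So Theorem~\ref{thm:bsde} gives the equivalence of (b) and (c), as well as uniqueness and minimality. It remains to connect (b) with (a) and \eqref{controls}. Steps 1 and 2 set up the duality bound of \cite{GW,AGHH}. Step 3 replaces the martingale condition.

\textbf{Step 1: a portfolio and a deflator.}
Let $L$ be a positive $\GG$-local martingale with $L_0=1$, and write $L=\cE((\lambda+z)\cdot M)$. With $N'=\bar\rho M-\rho M^\perp$, define
\begin{gather*}
\pi=\frac\Lambda R+\frac{\rho z}{p},\qquad W=e^{\int_0^\cdot r_s\dd s}\,\cE\Big(\pi\cdot N+\int_0^\cdot\pi_s\Lambda_s\dd U_s\Big),\qquad\Theta=wL^{-1/p},\\
\zeta=e^{-\int_0^\cdot r_s\dd s}\,\cE\Big(-\Lambda\cdot N+\frac{R\bar\rho z}{p}\cdot N'\Big),\qquad L^\perp=\cE\big((1-R)\bar\rho\pi\cdot M^\perp\big).
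\end{gather*}
We claim that
\begin{equation}\label{ident}
W\zeta=LL^\perp,\qquad B=\Theta^RW^R\zeta .
\end{equation}
For the first identity, $\rho^2+R\bar\rho^2=p$ gives
\[
(\pi-\Lambda)\cdot N+\frac{R\bar\rho z}{p}\cdot N'=(\lambda+z)\cdot M+(1-R)\bar\rho\pi\cdot M^\perp .
\]
For the second, use $\rho N+\bar\rho N'=M$ and
\[
\frac{\Lambda^2}{2R}+\frac{R\bar\rho^2z^2}{2p^2}-\pi\Lambda+\frac{\pi^2}2=-\frac{R-1}{2R^2}\Lambda^2+\frac{\lambda z}{p}+\frac{z^2}{2p}.
\]
These show that $\frac1R\log(B/\zeta)-\log W$ and $\log\Theta$ both equal $-H-\frac zp\cdot M+\frac1p\int_0^\cdot(\lambda_sz_s+\frac12z_s^2)\dd U_s$.

The factor $L^\perp$ can always be integrated out:
\begin{equation}\label{orth}
\E_t[\xi L^\perp_s]=L^\perp_t\,\E_t[\xi]\qquad\text{for $s\ge t$ and $\mathcal G_s$-measurable $\xi\ge0$.}
\end{equation}
Indeed, $\sigma_j=\inf\{u\ge t:\int_t^u\pi_v^2\dd U_v\ge j\}$ is a $\GG$-stopping time. The bounded martingale closed by $\xi_j=(\xi\wedge j)\one_{\{\sigma_j>s\}}$ is an integral with respect to $M$. It is thus orthogonal to the uniformly integrable martingale $(L^\perp_{u\wedge\sigma_j}/L^\perp_t)_{u\ge t}$. This proves \eqref{orth} for $\xi_j$, and monotone convergence gives it for $\xi$.

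\textbf{Step 2: bounds on the value.}
For any admissible strategy, $\zeta X+\int_0^\cdot\zeta_sC_s\dd s$ is a non-negative local martingale. Hence $\E_t[\int_t^\infty\zeta_sC_s\dd s]\le\zeta_tX_t$. By \eqref{ident}, $BC^{1-R}=(\zeta C)^{1-R}(\Theta LL^\perp)^R$. H\"older's inequality (reversed if $R>1$) and \eqref{orth} yield
\begin{equation}\label{upper}
\E_t\Big[\int_t^\infty B_s\frac{C_s^{1-R}}{1-R}\dd s\Big]\le\frac{(\zeta_tX_t)^{1-R}}{1-R}\Big(L_t^\perp\,\E_t\Big[\int_t^\infty\Theta_sL_s\dd s\Big]\Big)^R .
\end{equation}
Now let $\Xi\ge0$ be $\GG$-progressively measurable with locally integrable paths, and put $x=\exp(-\int_0^\cdot\Xi_s\dd s)$. Then $(\pi,\Xi)$ is admissible, with wealth $X_0xW$. By \eqref{ident} and \eqref{orth}, its consumption satisfies
\begin{equation}\label{lower}
\E_t\Big[\int_t^\infty B_sC_s^{1-R}\dd s\Big]=X_0^{1-R}L_t^\perp\,\E_t\Big[\int_t^\infty(\Xi_sx_s)^{1-R}\Theta_s^RL_s\dd s\Big].
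\end{equation}

\textbf{Step 3: the unspent budget.}
Let $Y$ be a $\GG$-adapted local solution for $\alpha$, where $\alpha=w$ or $\alpha=w^n$. Choose $\Xi=\alpha Y^{-1/p}$ and $L=x^{-p}Y/Y_0$. By the product rule, $L$ is a positive $\GG$-local martingale, so Steps 1 and 2 apply. Moreover,
\begin{equation}\label{Theta}
\Theta\ge\alpha L^{-1/p}=Y_0^{1/p}\,\Xi x,\qquad\text{with equality if }\alpha=w .
\end{equation}
Let $\tau_j\uparrow\infty$ be bounded stopping times that reduce the local martingale $Lx+\int_0^\cdot L_s\Xi_sx_s\dd s$. We have $\E[L_{\tau_j}x_{\tau_j}]\le\E[L_{\tau_j}x_{\tau_j}^p]^{1/\bar p}$. For $p\le1$ this holds because $x\le1$, and for $p>1$ by H\"older's inequality and $\E[L_{\tau_j}]\le1$. Consequently,
\begin{equation}\label{budget}
1\ge\E\Big[\int_0^\infty L_s\Xi_sx_s\dd s\Big]\ge1-\Big(\lim_{j\to\infty}\frac{\E[Y_{\tau_j}]}{Y_0}\Big)^{1/\bar p}.
\end{equation}

\textbf{Step 4: (b) implies (a) and \eqref{controls}.}
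Apply Step 3 to the solution $Y=w^pF$. Then $\Xi=\hat\Xi$, $z=Z^F/F$ and $\pi=\hat\Pi$. By \eqref{Y}, $\E[Y_{\tau_j}]\to0$, so the expectation in \eqref{budget} equals $1$. The supermartingale inequality $\E_t[\int_t^\infty L_s\Xi_sx_s\dd s]\le L_tx_t$ must then be an equality. By \eqref{ident} and \eqref{Theta}, the right-hand side of \eqref{upper} is
\[
\frac{(\zeta_tX_t)^{1-R}}{1-R}\big(Y_0^{1/p}x_tW_t\zeta_t\big)^R=\frac{X_t^{1-R}}{1-R}\,\zeta_tW_t^R\Theta_t^R\,\Xi_t^{-R}=B_t\frac{X_t^{1-R}}{1-R}F_t^{R/p}.
\]
The right-hand side of \eqref{lower} is $X_0^{1-R}Y_0^{R/p}x_tW_t\zeta_t$. This is $1-R$ times the last display with $X_t=X_0x_tW_t$. So $(\hat\Pi,\hat\Xi)$ attains the bound, and by scaling it does so from any wealth at time $t$.

\textbf{Step 5: (a) implies (b).}
Apply Step 3 to $Y^{n,1}$, and write $y_n=Y_0^{n,1}\ge1$. Now $\E[Y^{n,1}_{\tau_j}]\to1$. Combine \eqref{Theta} and \eqref{budget} with \eqref{upper} if $R>1$, and with \eqref{lower} if $R<1$. In both cases,
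\[
(1-R)X_0^{R-1}V\ge y_n^{R/p}\big(1-y_n^{-1/\bar p}\big)^{R\vee1}.
\]
If $|V|<\infty$, then $(y_n)$ is bounded, and Theorem~\ref{thm:bsde}(ii) gives (b).
\end{proof}

\section{Application to Volterra Heston Models with $L^1$ Kernels}\label{sec:heston}

\subsection{Setting}

We take the kernels of \cite[Sec.~5.1]{AGHH}. Thus $K\in L^1_{\mathrm{loc}}$ is non-negative, non-increasing and $C^1$ on $(0,\infty)$. There is a non-negative measure $\cL$ with $K*\cL=1$ such that $s\mapsto\cL([s,s+t])$ is non-increasing for all $t\ge0$. The same is assumed of $K(\cdot+\varepsilon)$ for $\varepsilon\in(0,1)$.

Let $v_0,\kappa,\theta,\nu>0$, where $v_0$ is the initial variance. The clock is the weak solution of
\begin{equation}\label{clock}
U_t=\int_0^t\Big(v_0+\kappa\theta\int_0^sK(u)\dd u\Big)\dd s+\int_0^tK(t-s)(-\kappa U_s+\nu M_s)\dd s,\qquad\langle M\rangle=U .
\end{equation}
By \cite[Thm.~2.13, Rem.~2.14]{AJ}, a continuous non-decreasing weak solution exists. This remains true if $\kappa\in\R$ and the first term is replaced by $1*K*\vartheta$ for a bounded function $\vartheta\ge0$. We let $M^\perp=W^\perp_U$ for an independent Brownian motion $W^\perp$. The coefficients $r,\delta\in\R$ and $\Lambda\ne0$ are constant.

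The assumption on $\cL$ means that $\cL(dt)=\cL(\{0\})\delta_0(dt)+\ell(t)\,dt$, with $\ell$ non-increasing and right-continuous. Taking Laplace transforms shows that $\ell_\infty:=\ell(\infty)=1/\int_0^\infty K(t)\dd t$. Put
\[
\ell_0=\ell-\ell_\infty,\qquad\cL_0(dt)=\cL(dt)-\ell_\infty\,dt,\qquad\Phi(t)=\cL_0([0,t]).
\]
The function $\Phi$ is continuous, concave, non-decreasing and $o(t)$. It is not identically zero, because $K*\cL=1$ and $K\in L^1_{\mathrm{loc}}$. For continuous $g$ and locally bounded $h$, convolution with $\cL$ and with $K$ gives
\begin{equation}\label{invert}
g=K*(h+\ell_\infty g)\iff\cL_0*g=1*h .
\end{equation}
Set $a=\kappa\theta+\ell_\infty v_0$, $k_0=\kappa+\ell_\infty$ and $I(t)=v_0\Phi(t)+at$. The first term of \eqref{clock} is $K*I$. So \eqref{clock} is equivalent to
\begin{equation}\label{A}
\int_0^tA_s\dd s=(\cL_0*U)(t)=\int_0^t\Phi(t-s)\dd U_s,\qquad\text{where }A=I-k_0U+\nu M .
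\end{equation}
The right-hand side is non-decreasing in $t$, and hence $A\ge0$.

For $c\in\R$, let $\Q^c$ have the density process $\cE(\frac{k_0-c}{\nu}M)$, and write $\E^c$ for its expectation. By Lemma~\ref{lem:mart}, $\Q^c$ is well defined and $\E^c[U_t]<\infty$. We have $A=I-cU+\nu M^c$, where $M^c$ is a square-integrable $\Q^c$-martingale with quadratic variation $U$.

Assumption~\ref{ass} holds under every $\Q^c$. Indeed, $U$ determines $M$ by \eqref{A}. So the variables $\exp(-\int\varphi\dd U)$, with $\varphi\ge0$ continuous and compactly supported, are total in $L^2(\mathcal G_\infty)$. By Lemmas~\ref{lem:ric} and~\ref{lem:transform}, each of them is a constant plus an integral with respect to $M^c$.

Finally, $H_t=\eta_0t+\eta_1U_t$ with $\eta_0=\frac{\delta+(R-1)r}{R}$ and $\eta_1=\frac{R-1}{2R^2}\Lambda^2$. Put $b=p\eta_1$ and
\[
k=k_0+\frac{R-1}{R}\rho\Lambda\nu,\qquad\Delta=k^2+2b\nu^2=k_0^2+\frac{R-1}{R}\big(2\rho\Lambda\nu k_0+\Lambda^2\nu^2\big).
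\]
The minimal distortion measure is $\Q^k$. If $\Delta\ge0$, which is automatic for $R>1$, define
\begin{equation}\label{const}
\gamma=\sqrt\Delta,\qquad\psi_*=\frac{k-\gamma}{\nu^2},\qquad\delta_*=(1-R)r+\frac{Ra\psi_*}{p},\qquad\mu=\frac pR(\delta-\delta_*).
\end{equation}
Then $k+\gamma>0$, and $\psi_*$ has the sign of $1-R$. For $R>1$ this follows from $\gamma>|k|$. For $R<1$ we have $k^2\ge-2b\nu^2>(k-k_0)^2$, since $p>(1-R)\rho^2$. Hence $k>0$, and $k>\gamma$ because $b<0$.

\subsection{The Critical Impatience Rate}

We say that $K$ has \emph{long memory} if $\Phi(t)/\log t\to\infty$, and \emph{short memory} if $\int(1+t)\,\cL_0(dt)<\infty$.

\begin{theorem}\label{thm:heston}
Consider the model \eqref{clock} with $R\in(0,\infty)\setminus\{1\}$ and $\rho\in[-1,1]$.
\begin{enumerate}[(i)]
\item If $\Delta<0$, problem \eqref{problem} is ill-posed for every $\delta$.
\item If $\Delta\ge0$, it is well-posed for $\delta>\delta_*$ and ill-posed for $\delta<\delta_*$.
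\item If $\Delta\ge0$, $\delta=\delta_*$ and $K$ has long memory, it is well-posed if and only if $(R-1)(\gamma v_0-a)>0$.
\item If $\Delta\ge0$, $\delta=\delta_*$ and $K$ has short memory, it is well-posed if and only if $\gamma=0$ and $2a\Phi(\infty)>\nu^2$.
\end{enumerate}
In all well-posed cases, the value process and optimal controls are given by \eqref{controls}.
\end{theorem}

\begin{remark}
For the gamma kernel $K(t)=t^{\alpha-1}e^{-\beta t}/\Gamma(\alpha)$, with $\alpha\in(0,1]$ and $\beta\ge0$, we have $\ell_\infty=\beta^\alpha$. The Laplace transform of $\cL_0$ is $((s+\beta)^\alpha-\beta^\alpha)/s$. If $\beta=0$ and $\alpha<1$, which covers the rough and hyper-rough Heston models, then $\Phi(t)=t^{1-\alpha}/\Gamma(2-\alpha)$ and the memory is long. In all other cases the transform is analytic at zero and the memory is short. So the theorem decides every gamma kernel. For $K=1$, the inequality in (iv) is the strict Feller condition. For kernels with neither long nor short memory, we do not settle the single value $\delta=\delta_*$.
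\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:heston}]
\textbf{Step 1: a criterion.}
By Theorem~\ref{thm:ver}, the problem is well-posed if and only if \eqref{Y} is solvable under $\Q^k$ with weight $e^{-H}$, and \eqref{controls} then holds. Let $m(t)=\E^k[e^{-pH_t}]$. For $s\in[n-1,n]$, monotonicity of $U$ gives $e^{-H_s}\ge e^{-|\eta_0|-H_n}$ if $R>1$, and $e^{-H_s}\le e^{|\eta_0|-H_n}$ if $R<1$. The map $u\mapsto u^p$ is superadditive in the first case and subadditive in the second. Theorem~\ref{thm:bsde}(iii) therefore gives
\begin{equation}\label{criterion}
\begin{aligned}
R>1:&\qquad\int_0^\infty m(t)^{1/p}\dd t<\infty\ \Rightarrow\ \text{well-posed}\ \Rightarrow\ \sum_{n\ge1}m(n)<\infty,\\
R<1:&\qquad\sum_{n\ge1}m(n)<\infty\ \Rightarrow\ \text{well-posed}\ \Rightarrow\ \int_0^\infty m(t)^{1/p}\dd t<\infty .
\end{aligned}
\end{equation}

\textbf{Step 2: the case $\Delta<0$.}
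Here $b<0$. Take $c=k\wedge0$. Changing measure to $\Q^c$ and applying Jensen's inequality,
\[
\log m(t)\ge-p\eta_0t-\Big(b+\frac{(k-c)^2}{2\nu^2}\Big)\E^c[U_t].
\]
The bracket equals $b$ or $\Delta/(2\nu^2)$, so it is negative. Since $c\le0$, we have $\E^c[A_s]\ge as$. By \eqref{A}, $\Phi(t)\E^c[U_t]\ge at^2/2$, and thus $\E^c[U_t]/t\to\infty$. Hence $m(t)\to\infty$, which proves (i).

\textbf{Step 3: the case $\Delta\ge0$.}
The polynomial $f(u)=-b-ku+\frac12\nu^2u^2$ has the root $\psi_*$, and
\[
g(u):=f(\psi_*u)/\psi_*=\gamma(1-u)+\tfrac12\nu^2\psi_*(1-u)^2 .
\]
Since $k+\gamma>0$, the function $g$ is positive on $[0,1)$. Lemma~\ref{lem:ric} gives a continuous non-decreasing $y:\R_+\to[0,1]$ with $y(0)=0$ and
\[
G(t):=\int_0^tg(y(s))\dd s=(\cL_0*y)(t).
\]
By monotonicity of $y$ and concavity of $\Phi$, we have $\frac12y(t/2)\Phi(t)\le G(t)\le\Phi(t)$. As $\Phi(t)=o(t)$, it follows that $y(t)\uparrow1$. Apply Lemma~\ref{lem:transform} with $c=k$, $\varphi=b$ and $\psi=\psi_*y$. Since $\mu=p\eta_0-a\psi_*$, we get
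\begin{equation}\label{logm}
\log m(t)=-\mu t+\psi_*\Big(v_0G(t)-a\int_0^t(1-y(s))\dd s\Big).
\end{equation}
The bracket is $o(t)$, so \eqref{criterion} proves (ii).

\textbf{Step 4: $\mu=0$ and $\gamma>0$.}
Using the formula for $g$, we can rewrite \eqref{logm} as
\[
\log m(t)=\psi_*\Big(v_0-\frac a\gamma\Big)G(t)+\frac{a\nu^2\psi_*^2}{2\gamma}\int_0^t(1-y(s))^2\dd s .
\]
If $(R-1)(\gamma v_0-a)\le0$, or if $\Phi$ is bounded, then $m$ is bounded away from zero and the problem is ill-posed. Suppose instead that $(R-1)(\gamma v_0-a)>0$ and that the memory is long. The coefficient of $G$ is negative, and $G(t)/\log t\to\infty$. The last integral is $o(G(t))$, because $(1-y)^2=o(g(y))$. So $m$ decays faster than every power, and the problem is well-posed.

\textbf{Step 5: $\mu=0$ and $\gamma=0$.}
Here $R<1$, $\psi_*>0$ and $(R-1)(\gamma v_0-a)>0$. Suppose that the memory is long. Since $g(y)=o(1-y)$, \eqref{logm} gives $\log m(t)/G(t)\to-\infty$. So the problem is well-posed, which completes (iii).

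For short memory, we first note an identity that holds whenever $\Delta\ge0$. Since $f(\psi_*)=0$, the density process of $\Q^\gamma$ with respect to $\Q^k$ is $\cE(\nu\psi_*M^k)=\exp(\psi_*(A-I)-bU)$. Hence $F$ solves \eqref{bsde} if and only if $Y^*=(w^*)^pF$ solves \eqref{Y} under $\Q^\gamma$ with the weight $w^*$ given by
\begin{equation}\label{wstar}
(w_t^*)^p=\exp\big(-\mu t+\psi_*(v_0\Phi(t)-A_t)\big).
\end{equation}
Also $m(t)=\E^\gamma[(w^*_t)^p]$.

Now let $\mu=\gamma=0$, let the memory be short, and put $d=2a\Phi(\infty)/\nu^2$. If $d>1$, then $\sum_nm(n)<\infty$ by Lemma~\ref{lem:short}, and the problem is well-posed.

If $d\le1$, let $O_t=\int_0^te^{-\psi_*A_s/p}\dd s$ and $h(t)=\int_0^t(1+s)^{-d}\dd s$. Lemma~\ref{lem:short} gives $\E^0[O_t]\ge h(t)/c_1$ and $\E^0[O_t^2]\le2c_1^2h(t)^2$. Since $h(t)\to\infty$, the Paley--Zygmund inequality yields $\Q^0(O_\infty=\infty)>0$. A solution $Y^*$ would be a positive $\Q^0$-supermartingale, so its paths would be bounded. As $q\le0$, this would force $\int_0^\infty w^*_s(Y^*_s)^q\dd s=\infty$ on $\{O_\infty=\infty\}$, contradicting \eqref{Y}. This completes (iv).
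\end{proof}

\subsection{Bounds on the Optimal Portfolio}

\begin{theorem}\label{thm:port}
Suppose that problem \eqref{problem} is well-posed in the model \eqref{clock}, and let $z=Z^F/F$. Then $z$ lies between $0$ and $\nu\psi_*$, $dU\otimes\PP$-a.e. Consequently,
\[
\hat\Pi\ \text{ lies between }\ \frac\Lambda R\ \text{ and }\ \frac\Lambda R+\frac{\rho\nu\psi_*}{p}.
\]
If $\gamma>0$, then $\operatorname{ess\,inf}|z-\nu\psi_*|^2\le2\gamma\mu/a$. So in this case $\nu\psi_*$ is the best bound that does not depend on $\delta$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:heston}(i), $\Delta\ge0$. Let $\sigma=\operatorname{sign}(1-R)=\operatorname{sign}\psi_*$. We use the class $\cC$ of increasing functionals of $dU$ defined in Appendix~\ref{app}. It contains $U_t$ and $A_t$.

Under $\Q^k$, the process $Y=e^{-pH}F$ solves \eqref{Y} with weight $e^{-H}$, and $\sigma e^{-H_t}\in\cC$. Since $d\langle Y,M\rangle=Yz\,dU$, Proposition~\ref{prop:sign} gives $\sigma z\ge0$. Under $\Q^\gamma$, the process $Y^*$ solves \eqref{Y} with the weight \eqref{wstar}, and $-\sigma w^*_t\in\cC$. Since $d\langle Y^*,M\rangle=Y^*(z-\nu\psi_*)\,dU$, the same proposition gives $\sigma(z-\nu\psi_*)\le0$.

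Now let $\gamma>0$ and $\epsilon=\operatorname{ess\,inf}|z-\nu\psi_*|^2$. We have $Y^*\le Y^*_0\,\cE((z-\nu\psi_*)\cdot M^\gamma)$, and $z$ is bounded. By Theorem~\ref{thm:bsde}(iii) and Jensen's inequality, $\E^\gamma[\log Y^*_t]\ge p\int_t^{t+1}\E^\gamma[\log w^*_s]\dd s$. Together these give
\[
\frac\epsilon2\E^\gamma[U_t]\le\log Y_0^*+\int_t^{t+1}\big(\mu s+\psi_*(\E^\gamma[A_s]-v_0\Phi(s))\big)\dd s .
\]
Next, $\gamma\E^\gamma[U_t]=I(t)-\E^\gamma[A_t]\le I(t)$. By \eqref{A}, $\int_0^T\E^\gamma[A_t]\dd t\le\Phi(T)I(T)/\gamma=o(T^2)$, and therefore $\int_0^T\E^\gamma[U_t]\dd t\sim aT^2/(2\gamma)$. Integrating the last display over $[0,T]$ and letting $T\to\infty$ yields $\epsilon a/(2\gamma)\le\mu$. Finally, $\mu\downarrow0$ as $\delta\downarrow\delta_*$.
\end{proof}

\subsection{Numerical Illustration}

Table~\ref{table} evaluates \eqref{const} for the market parameters of \cite[Table~5.1]{AGHH}. The entries hold for every fractional kernel with Hurst index in $(-\frac12,\frac12)$.

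\begin{table}[htb]
\centering
\begin{tabular}{ccccc}
\toprule
$R$&$\Delta$&$\delta_*$&well-posed at $\delta_*$ iff&bounds on $\hat\Pi$\\
\midrule
$2$&$0.072$&$-0.0265$&$v_0>0.0224$&$[0.500,\,0.614]$\\
$1/2$&$0.126$&$0.0169$&$v_0<0.0169$&$[1.514,\,2.000]$\\
\bottomrule
\end{tabular}
\caption{Rounded values for $r=0.02$, $\Lambda=1$, $\kappa=0.3$, $\theta=0.02$, $\nu=0.3$, $\rho=-0.7$.}
\label{table}
\end{table}

\appendix
\section{Auxiliary Results and Proofs}\label{app}

We first restart \eqref{A} at time $t$. For $u>0$, put $U^t_u=U_{t+u}-U_t$ and
\begin{equation}\label{It}
I_t(u)=I(t+u)-I(t)+A_t-\int_0^t\ell_0(t+u-s)\dd U_s .
\end{equation}
Subtracting \eqref{A} at time $t$ from \eqref{A} at later times gives, pathwise,
\begin{equation}\label{restart}
\cL_0*U^t=1*A^t,\qquad A^t_u=I_t(u)-cU^t_u+\nu(M^c_{t+u}-M^c_t).
\end{equation}
The function $I_t$ is non-decreasing. Also $I_t(0+)\ge0$, since otherwise $1*A^t$ would be negative near zero. So $dI_t$ is a non-negative measure on $[0,\infty)$, to which we give the mass $I_t(0+)$ at zero. Note that $I_0=I$.

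These remarks and Lemmas~\ref{lem:mart} and~\ref{lem:transform} use only \eqref{A}, with $k_0\in\R$ and with $I$ continuous, non-negative and non-decreasing. The two lemmas are versions of results in \cite{AJ}, which we prove in the form needed here.

\begin{lemma}\label{lem:mart}
If $h$ is bounded and predictable, then $\cE(h\cdot M)$ is a martingale, and $U_t$ is integrable under the measure it defines.
\end{lemma}

\begin{proof}
Fix $T$, let $\tau=\inf\{t:U_t\ge n\}$, and let $\PP^n$ have density $\cE(h\cdot M)_{\tau\wedge T}$. We have $\cL_0*U_{\cdot\wedge\tau}=1*A'$, where $A'_s=A_s$ for $s\le\tau$ and $A'_s=\int_0^\tau\ell_0(s-v)\dd U_v$ for $s>\tau$. Since $I_\tau(0+)\ge0$, we have $A'\le A_{\cdot\wedge\tau}$. By \eqref{invert}, $U_{\cdot\wedge\tau}\le K*(A+\ell_\infty U)_{\cdot\wedge\tau}$. Hence $u_n(t)=\E^{\PP^n}[U_{t\wedge\tau}]$ satisfies
\[
u_n\le K*\big(I+(|k_0-\ell_\infty|+\nu\|h\|_\infty)u_n\big)\quad\text{on }[0,T].
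\]
Gr\"onwall's lemma for convolution inequalities gives $\sup_nu_n(T)<\infty$. Thus $\E[\cE(h\cdot M)_T]\ge\PP^n(\tau>T)\ge1-u_n(T)/n\to1$. Integrability follows by monotone convergence.
\end{proof}

\begin{lemma}\label{lem:ric}
Let $g:\R_+\times[0,\bar y]\to\R$ be continuous and uniformly Lipschitz in its second variable, with $g(\cdot,0)\ge0\ge g(\cdot,\bar y)$. Then $\cL_0*y=1*g(\cdot,y)$ has a continuous solution $y:\R_+\to[0,\bar y]$ with $y(0)=0$. If $g$ does not depend on time, $y$ can be chosen non-decreasing.
\end{lemma}

\begin{proof}
Let $\omega>\ell_\infty$ exceed the Lipschitz constant, and let $K_\omega$ solve $K_\omega+(\omega-\ell_\infty)K*K_\omega=K$. A kernel with a non-negative, non-increasing resolvent of the first kind is completely positive \cite[Thm.~2.2]{CN}, which gives $K_\omega\ge0$. Convolution with $\cL$ yields $\cL_0*K_\omega+\omega\,1*K_\omega=1$, so $\omega\int_0^\infty K_\omega(t)\dd t\le1$.

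The map $y\mapsto K_\omega*(g(\cdot,y)+\omega y)$ therefore preserves order and leaves the $[0,\bar y]$-valued functions invariant. Its iterates from $y=0$ increase to a fixed point, which is continuous, vanishes at zero and solves the equation. If $g$ does not depend on time, every iterate is non-decreasing.
\end{proof}

\begin{lemma}\label{lem:transform}
Let $\varphi,\psi$ be continuous on $[0,T]$, with $\psi(0)=0$ and
\begin{equation}\label{riccati}
\cL_0*\psi=1*\big(-\varphi-c\psi+\tfrac12\nu^2\psi^2\big).
\end{equation}
Then, for $t\le T$,
\[
\exp\Big(-\int_t^T\varphi(T-s)\dd U_s\Big)=\exp\Big(\int_{[0,T-t]}\psi(T-t-u)\dd I_t(u)\Big)\,\cE\big(\nu\one_{(t,T]}\psi(T-\cdot)\cdot M^c\big)_T .
\]
In particular, the $\E^c_t$-expectation of the left-hand side is the first factor on the right.
\end{lemma}

For $\varphi\ge0$, a solution of \eqref{riccati} exists by Lemma~\ref{lem:ric} applied to $y=-\psi$.

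\begin{proof}
Let $f$ denote the bracket in \eqref{riccati}. By \eqref{restart}, $1*f*U^t=\psi*\cL_0*U^t=1*\psi*A^t$, so $f*U^t=\psi*A^t$. By the stochastic Fubini theorem,
\[
\int_0^vf(v-u)\dd U^t_u=\int_{[0,v]}\psi(v-u)\dd A^t_u
\]
a.s.\ for a.e.\ $v$. Both sides are continuous in probability in $v$, so the identity holds at $v=T-t$. Rearranging gives the formula. The stochastic exponential is a martingale by Lemma~\ref{lem:mart}.
\end{proof}

\begin{lemma}\label{lem:short}
Let $K$ have short memory, let $\varrho>0$, and put $d=2a\Phi(\infty)/\nu^2$. There is $c_1>0$ such that, for $0\le s\le t$,
\[
\E^0[e^{-\varrho A_t}]\ge c_1^{-1}(1+t)^{-d},\qquad\E^0_s[e^{-\varrho A_t}]\le c_1(1+t-s)^{-d}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:ric} gives a non-decreasing $\psi:\R_+\to[0,\varrho]$ with $\cL_0*\psi=\frac12\nu^2\,1*\chi^2$, where $\chi=\varrho-\psi$. This is \eqref{riccati} with $c=\varrho\nu^2$ and $\varphi=-\frac12\varrho^2\nu^2$. The density process of $\Q^0$ with respect to $\Q^c$ is $\exp(\varrho(A-I)+\frac12\varrho^2\nu^2U)$. By Bayes' rule and Lemma~\ref{lem:transform},
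\[
-\log\E_s^0[e^{-\varrho A_t}]=\varrho\big(A_s+I(t)-I(s)-I_s(t-s)\big)+\int_{[0,t-s]}\chi(t-s-u)\dd I_s(u).
\]
By \eqref{It}, the first term is non-negative and $dI_s\ge a\,du$. So the right-hand side is at least $a\int_0^{t-s}\chi$. For $s=0$ it is at most $\varrho v_0\Phi(\infty)+a\int_0^t\chi$. It remains to show that $a\int_0^t\chi=d\log(1+t)+O(1)$.

Since $\Phi$ is bounded, $\chi^2$ is integrable and $\chi\downarrow0$. Extend $\chi$ by $\varrho$ to negative times, put $c_2=a/d$, and define
\[
\bar\chi(t)=\frac1{\Phi(\infty)}\int_{[0,\infty)}\chi(t-u)\,\cL_0(du)=\varrho-c_2\int_0^t\chi(u)^2\dd u .
\]
Then $\bar\chi\ge\chi$ and $\int_0^\infty(\bar\chi-\chi)=\varrho\int u\,\cL_0(du)/\Phi(\infty)<\infty$. Since $\bar\chi'\ge-c_2\bar\chi^2$, we have $\bar\chi>0$. Moreover,
\[
0\le(\log\bar\chi)'+c_2\bar\chi=c_2\frac{\bar\chi^2-\chi^2}{\bar\chi}\le2c_2(\bar\chi-\chi).
\]
So the derivative of $\exp(c_2\int_0^t\bar\chi)$ stays between two positive constants. This gives $c_2\int_0^t\chi=\log(1+t)+O(1)$.
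\end{proof}

For the rest of the appendix, fix $c\in\R$ and work under $\Q^c$. Let $\cC$ be the closure in probability of the set of variables $h(\int\varphi\dd U)$. Here $n\in\mathbb N$, the function $\varphi:\R_+\to\R_+^n$ is continuous with compact support, and $h:\R^n\to\R$ is continuous and coordinatewise non-decreasing. Both $\cC$ and $-\cC$ are stable under continuous non-decreasing functions of finitely many of their elements.

\begin{lemma}\label{lem:assoc}
Let $t\ge0$.
\begin{enumerate}[(i)]
\item The class $\cC$ contains $U_t$, $A_t$, $I_t(u)$ and $I_t(u')-I_t(u)$ for $0<u<u'$.
\item If $\xi,\xi'\in\cC$, with $\xi$ bounded and $\xi'$ integrable, then $\E^c_t[\xi]\in\cC$ and $\E^c_t[\xi\xi']\ge\E^c_t[\xi]\,\E^c_t[\xi']$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $t>0$. Since $dU$ has no atoms, mollification shows that $\int_0^t\varphi\dd U\in\cC$ whenever $\varphi\ge0$ is bounded and continuous off a countable set. This covers $U_t$ and $I_t(u')-I_t(u)$.

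Set $\Phi=0$ on $(-\infty,0)$ and $\varphi_\varepsilon(s)=(\Phi(t-s)-\Phi(t-\varepsilon-s))/\varepsilon\ge0$. By \eqref{A}, $A_t=\lim_{\varepsilon\downarrow0}\int_0^t\varphi_\varepsilon\dd U\in\cC$. Up to a constant, $I_t(u)$ is the limit of
\[
\int_0^t\big(\varphi_\varepsilon(s)-\one_{\{s\le t-\varepsilon\}}\ell_0(t+u-s)\big)\dd U_s .
\]
The integrand is non-negative because $\ell_0$ is non-increasing.

(ii) By truncation and approximation, it suffices to treat $\xi=h(\int\varphi\dd U)$ and $\xi'=h'(\int\varphi\dd U)$ with $h,h'$ bounded. Choose $T>t$ such that $\varphi$ is supported in $[0,T]$. For $l\in\R_+^n$, let $\psi_l$ solve \eqref{riccati} with the function $l\cdot\varphi(T-\cdot)$. Split $[0,T-t]$ into intervals $J_1=[0,u_1]$ and $J_j=(u_{j-1},u_j]$, $2\le j\le m$, of equal length.

For $x\ge0$, take a weak solution of \eqref{A} with $k_0$ replaced by $c$ and $I$ replaced by $1*\vartheta$, where $\vartheta=x|J_j|^{-1}\one_{t+J_j}$. It exists by the result quoted after \eqref{clock}. Let $P_j^x$ be the law of $\int\varphi\dd U$ for this solution. By Lemma~\ref{lem:transform}, its Laplace transform is
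\[
l\mapsto\exp\Big(\frac{x}{|J_j|}\int_{J_j}\psi_l(T-t-u)\dd u\Big).
\]
So $(P_j^x)_{x\ge0}$ is a weakly continuous convolution semigroup on $\R_+^n$. Let $x_j$ be the $dI_t$-measure of $J_j$, which lies in $\cC$ by (i), and put $P^{(m)}=P_1^{x_1}*\dots*P_m^{x_m}$. By Lemma~\ref{lem:transform} and continuity of $\psi_l$, the Laplace transforms of $P^{(m)}$ converge to that of the conditional law of $\int_t^T\varphi\dd U$ given $\mathcal F_t$. Hence $P^{(m)}$ converges weakly to this law a.s., and
\[
\E_t^c[\xi]=\lim_{m\to\infty}\int h\Big(\int_0^t\varphi\dd U+v\Big)P^{(m)}(dv).
\]
Each term is a continuous non-decreasing function of $(\int_0^t\varphi\dd U,x_1,\dots,x_m)$. Therefore $\E^c_t[\xi]\in\cC$.

A law is \emph{associated} if any two bounded continuous non-decreasing functions are non-negatively correlated under it. Independent real random variables are associated \cite{EPW}, and the property is preserved by continuous non-decreasing maps and weak limits. Being infinitely divisible on $\R_+^n$, $P^{(m)}$ is a weak limit of laws of finite sums $\sum_iv_iN_i$, with $v_i\in\R_+^n$ and independent Poisson variables $N_i$. So $P^{(m)}$ and its limit are associated, which is the stated inequality.
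\end{proof}

\begin{proposition}\label{prop:sign}
Let $\sigma\in\{-1,1\}$, and let $w$ be a weight with $\sigma w_t\in\cC$ for all $t$. If $Y$ solves \eqref{Y} under $\Q^c$, then $\sigma\langle Y,M\rangle$ is non-decreasing.
\end{proposition}

\begin{proof}
By induction, every $Y^{(j)}_t$ in \eqref{picard} lies in $\sigma\cC$. Indeed, the integrand is a non-decreasing function of $(w_s\wedge n,Y_s^{(j)})$, the integral is a limit of Riemann sums, and Lemma~\ref{lem:assoc}(ii) applies. By Theorem~\ref{thm:bsde}(ii), $Y_t\in\sigma\cC$. So the bounded continuous supermartingale $\hat Y=Y/(1+Y)$ satisfies $\hat Y_t\in\sigma\cC$.

Fix $s<t$, an event $E\in\mathcal F_s$ and a partition $(t_i)$ of $[s,t]$. Write $\Delta_i$ for increments over $[t_{i-1},t_i]$, and put $\xi_i=\hat Y_{t_i}-\E^c_{t_{i-1}}[\hat Y_{t_i}]$. By Lemma~\ref{lem:assoc},
\begin{equation}\label{cov}
0\le\sigma\sum_i\E^c[\one_E\,\xi_iA_{t_i}]=\sigma\nu\sum_i\E^c[\one_E\,\Delta_i\hat Y\,\Delta_iM^c]-\sigma c\sum_i\E^c[\one_E\,\xi_i\,\Delta_iU].
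\end{equation}
Let the mesh tend to zero. By continuity of $\hat Y$ and Doob's inequality, $\max_i|\xi_i|\to0$ in probability. Since $|\xi_i|\le1$ and $U_t$ is integrable, the last sum tends to zero.

As $\hat Y$ is bounded, both parts of its Doob--Meyer decomposition $\hat Y=\hat N-\hat B$ are square-integrable. We have $|\sum_i\Delta_i\hat B\,\Delta_iM^c|\le\hat B_t\max_i|\Delta_iM^c|\to0$ in $L^1$. Therefore \eqref{cov} gives
\[
\sigma\,\E^c\big[\one_E(\langle\hat Y,M\rangle_t-\langle\hat Y,M\rangle_s)\big]\ge0 .
\]
So $\sigma\langle\hat Y,M\rangle$ is a continuous submartingale of finite variation, and hence non-decreasing. The claim follows from $d\langle Y,M\rangle=(1+Y)^2\,d\langle\hat Y,M\rangle$.
\end{proof}

\end{document}
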